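# Instance-Optimal Utility Elicitation for Cooperative Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

A provisioner divides resources among agents whose utility functions are nondecreasing, otherwise unknown, and expensive to evaluate. We compare the number of evaluations it needs to bound its regret with the size of the smallest set of evaluations that would prove the same bound. We assume that each utility depends on one integer level in $\{0,\dots,M\}$, that evaluations are exact, and that both endpoints of every utility are evaluated and counted. For a single resource, we give a deterministic strategy that is within a factor $O(\log M)$ of this benchmark, on every instance and for every regret bound at once, however many agents there are. For $k$ resources of at most $M$ units each, consumed in fixed integer proportions, the factor is $O(k\log M)$. When $M\ge256k^2$, no strategy has a better ratio up to a constant, even with randomization. We also bound the load on the busiest agent, and give a polylogarithmic ratio for arbitrary constraints and positive regret.

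## 1 Introduction

Boutilier, Das, Kephart, Tesauro and Walsh [4] model resource allocation in a data center as a negotiation between a *provisioner* and $n$ *workload managers (WMs)*. A WM can find its utility for a given amount of resource only by a costly optimization or simulation. The provisioner therefore requests a few utility values, uses monotonicity to bound the rest, and continues until some allocation has small maximum regret. Their experiments show that queries aimed at the current allocation and at its worst-case competitor, the *witness*, are much more useful than uniform ones. They also suggest that a selective form of bisection should be provably efficient [4, footnote 7].

The purpose of incremental elicitation is to ask only what the instance at hand requires, and a worst-case bound cannot tell us whether a strategy does so. We therefore compare with a provisioner that already knows all the utilities, and asks only the queries needed to *prove* that its allocation has regret at most $\varepsilon$. No valid strategy can ask fewer. The obstacle to competing with this provisioner is that a witness involves all $n$ WMs, and we do not know which of them are worth asking. Asking them all loses a factor of $n$.

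We show that this loss can be avoided. For utilities of one integer level in $\{0,\dots,M\}$, with the two endpoint queries to each WM counted on both sides, our results are as follows.

- For $k$ resources of at most $M$ units, consumed in fixed integer proportions, one deterministic strategy is $O(k\log M)$-competitive for all $\varepsilon\ge0$ simultaneously (Theorem 1). The discretized model of [4] is the case $k=1$. WMs may have different query costs.
- A variant is $O(k\log M\log n)$-competitive for the largest number of queries put to any one WM (Theorem 2).
- For an arbitrary set of feasible allocations, $\varepsilon>0$ and utility ranges at most $R$, the ratio is $O(\log M\cdot\log(2+nR/\varepsilon))$ (Theorem 3).
- For $M\ge256k^2$, every randomized strategy has ratio $\Omega(k\log M)$ on some system with $k$ resources (Theorem 4).

The main idea is an exchange argument. Each WM's level in the witness lies in a bin between two sampled points. Suppose most of the total width of these bins is far from every point of the best proof. That proof cannot detect a reduction of these WMs' levels by one bin width, and the resources so released pay for rounding all the other WMs up to sampled points. It follows that the witness is already nearly optimal. So while the witness is badly overestimated, choosing bins in proportion to their *width* often selects one near the best proof. A second rule, based on resource prices, finds an allocation whose value matches the upper bound.

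Section 2 gives the model, and Section 3 describes the benchmark and earlier work. We present the strategy in Section 4 and analyze it in Section 5. Section 6 contains the lower bounds, and Section 7 concludes.

## 2 Resource Allocation with Sampled Utilities

Each WM $i$ receives a *level* $a_i\in\{0,\dots,M\}$, where $M=2^m\ge2$.¹ One unit of level consumes $\alpha_{ci}$ units of resource $c\le k$. The $\alpha_{ci}$ are nonnegative integers, and each WM consumes at least one resource. Resource $c$ has capacity $B_c$, with $0\le B_c\le M$. The set of feasible allocations is

$$A=\Big\{\mathbf a\in\{0,\dots,M\}^n:\ \sum_i\alpha_{ci}a_i\le B_c\ \text{ for all } c\le k\Big\}.$$

Taking $k=1$, $\alpha_{1i}=1$ and $B_1=M$ gives the problem of [4] on a grid, as in the queries of their experiments.

WM $i$ has a nondecreasing utility function $u_i:\{0,\dots,M\}\to\mathbf R$. We make no assumption of concavity or smoothness. The value of an allocation is $V(\mathbf a,\mathbf u)=\sum_iu_i(a_i)$, and $OPT=\max_{\mathbf a\in A}V(\mathbf a,\mathbf u)$. A query to WM $i$ at level $x$ returns $u_i(x)$ at a known cost $\kappa_i>0$.

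A *sample* $S=\langle S_1,\dots,S_n\rangle$ lists the levels queried for each WM. As in [4], it always includes the endpoints, so $\{0,M\}\subseteq S_i$. Its cost is $\kappa(S)=\sum_i\kappa_i|S_i|$. A vector $\mathbf u'$ of nondecreasing functions is *consistent* with $S$ if it agrees with $\mathbf u$ at every sampled point.

**Definition** The *max regret* of $\mathbf a\in A$ given $S$ is

$$MR(\mathbf a,S)=\max_{\mathbf u'\text{ consistent with }S}\ \max_{\mathbf a'\in A}\ V(\mathbf a',\mathbf u')-V(\mathbf a,\mathbf u').$$

Logarithms are to base 2 unless marked otherwise.

¹ If the top level is not a power of two, extend each utility by a constant up to the next power of two. The added levels are infeasible and need no queries. The benchmark below grows by at most one point per WM, hence by a factor of at most $3/2$.

## 3 Measuring Elicitation against Certificates

**Definition** A sample $S$ is an *$\varepsilon$-certificate* if $MR(\mathbf a,S)\le\varepsilon$ for some $\mathbf a\in A$. We write $C_\varepsilon(\mathbf u)$ for the least cost of an $\varepsilon$-certificate.

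Any strategy that stops with minimax regret at most $\varepsilon$ has collected an $\varepsilon$-certificate. It therefore pays at least $C_\varepsilon(\mathbf u)$, even if it was designed for this particular $\mathbf u$. A strategy is *$K$-competitive* if it reaches such a sample at cost at most $K\,C_\varepsilon(\mathbf u)$ for every $\mathbf u$. The regret bound is the same on both sides of this comparison.

Querying the current solution and its witness is a standard and empirically successful method of regret-based elicitation [4, 5, 6]. Ten Eikelder and van Amerongen [16] develop a related sandwich method for integer resource allocation with expensive evaluations. We know of no competitive guarantee for these methods. Comparison with an omniscient elicitor appears in combinatorial auctions [12] and, for ordinal queries, in voting [15].

The same benchmark is central to optimization under explorable uncertainty, where a query reveals one unknown coefficient. The usual technique is to query a whole set that every certificate must meet [7]. For selecting a cheapest set, the best deterministic ratio is linear in the size of the sets [10]. For knapsack it is linear in the number of items (see [14]). These lower bounds do not apply here, because our certificates pay for two points per WM. That payment alone does not remove the difficulty, since a certificate may have far more than $n$ points, and a factor of $n$ could be lost on each.

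Instance-wise bounds are also known for certified optimization of one Lipschitz function [2], and for $L^p$ approximation of one monotone function [11]. The latter work bisects boxes around the graph of the function, as we do. Our problem has many functions, coupled through constraints, and the dependence on their number is the main issue.

Some of our tools are borrowed. Spreading payments over several candidate queries follows the balancing method for priced information [8]. The potential in Theorem 2 comes from online load balancing [1]. Hiding one useful list among many, as in Theorem 4, is familiar from adaptive set intersection [3, 9].

## 4 An Elicitation Strategy

The strategy starts by querying the endpoints, and then proceeds in rounds. Each round splits one bin of one WM. The target $\varepsilon$ is used only to decide when to stop.

### 4.1 Bins and Witnesses

A *bin* of WM $i$ is a set of levels $(l,r]=\{l+1,\dots,r\}$ whose *width* $d=r-l$ is a power of two that divides $l$. Bins of different WMs are regarded as distinct. For each WM we maintain a partition of $(0,M]$ into bins, initially the single bin $(0,M]$.

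To *split* a bin of width $d\ge2$, we query its midpoint and replace it by its two halves. We also query the level $l-d$ if it is nonnegative. This extra query, the *probe*, tells us what the WM would lose by giving up some resource. It does not alter the partition.

Both ends of every current bin have been sampled. Define $\bar u_i(0)=u_i(0)$, and $\bar u_i(x)=u_i(r)$ for $x$ in the current bin $(l,r]$. Then $\bar{\mathbf u}$ dominates every consistent utility vector. Each round begins by computing two allocations:

- a *witness* $\mathbf w\in A$ that maximizes $V(\cdot,\bar{\mathbf u})$;
- an *incumbent* $\hat{\mathbf a}\in A$ that maximizes $V(\cdot,\mathbf u)$ among allocations whose levels have all been sampled.

Their *gap* is $\Gamma=V(\mathbf w,\bar{\mathbf u})-V(\hat{\mathbf a},\mathbf u)$. Clearly $MR(\hat{\mathbf a},S)\le\Gamma$. If $\Gamma\le\varepsilon$ we return $\hat{\mathbf a}$, so assume from now on that $\Gamma>0$.

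If $w_i>0$, let $I_i=(l_i,r_i]$ be the current bin containing $w_i$, and let $d_i$ be its width. Lowering $w_i$ within its bin preserves feasibility and $\bar u_i(w_i)$, so we take $w_i=l_i+1$. WM $i$ is *active* if $w_i>0$ and $d_i\ge2$.

For an inactive WM, $w_i$ has been sampled and $\bar u_i(w_i)=u_i(w_i)$. Since $\Gamma>0$, some WM is active. At most $kM$ are active, since each consumes a unit of some resource.

### 4.2 Pricing the Gap

For an active WM and $x\le r_i$, let $L_i(x)=u_i(r_i)-u_i(x)$ be the loss from using level $x$. Its *options* are

$$O_i=\{x\in S_i:\ x\le r_i,\ L_i(x)<\Gamma/(2k)\}.$$

Note that $r_i\in O_i$. Given resource prices $\lambda_1,\dots,\lambda_k\ge0$, put

$$\pi_i=\sum_c\lambda_c\alpha_{ci},\qquad g_i=\min_{x\in O_i}\big[L_i(x)+\pi_i(x-w_i)\big].\tag{1}$$

Thus $g_i$ is the least priced cost of moving WM $i$ from its optimistic level to one of its options.

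**Lemma 1** *There are prices for which $\sum_{i\text{ active}}g_i\ge\Gamma/2$.*

**Proof** Consider the linear program that chooses a probability distribution $z_i$ on $O_i$ for each active WM, and minimizes $\sum_{i,x}z_{ix}L_i(x)$ subject to

$$\sum_{i,x}\alpha_{ci}z_{ix}(x-w_i)\le0\qquad\text{for all }c\le k.$$

Its dual maximizes $\sum_ig_i$ over $\lambda\ge0$. If the program is infeasible, the dual is unbounded and we are done.

Otherwise take an optimal vertex. The number of its positive entries exceeds the number of active WMs by at most $k$, so at most $k$ WMs use more than one option. Move each of these to the lowest level that it uses. This increases no resource consumption, and it increases the loss by at most $k\cdot\Gamma/(2k)$.

Leaving the inactive WMs at $w_i$, we obtain a feasible allocation at sampled levels. By the definition of $\Gamma$, its total loss is at least $\Gamma$. The value of the program is therefore at least $\Gamma/2$, and duality gives the prices. ∎

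### 4.3 Choosing a Bin

Fix prices as in Lemma 1, and let $g_i^+=\max\{g_i,0\}$. Give each active WM the weight

$$p_i=\frac1{2k}\sum_{c\le k}\frac{\alpha_{ci}d_i}{\sum_j\alpha_{cj}d_j}\;+\;\frac12\cdot\frac{g_i^+}{\sum_jg_j^+}.\tag{2}$$

Here $j$ ranges over the active WMs, and terms with zero denominator are omitted. The weights are not all zero, and $\sum_ip_i\le1$.

Every bin has a *credit*, which is zero when the bin is created and persists between rounds. We raise the credits of the active bins $I_i$ simultaneously, at rates $p_i$, until one of them equals its query cost $\kappa_i$. This may take zero time. We split one such bin, and the round ends.

We call this strategy *Balanced Split*. It makes fewer than $nM$ splits. A round requires one linear program and two multiple-choice knapsack problems, which dynamic programming solves in time polynomial in $n$ and $M$ for fixed $k$. Minimax regret itself is never computed.

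## 5 Competitive Analysis

Throughout this section, $K=(84k+2000)\log M$.

**Theorem 1** *In the model of Section 2, for every nondecreasing $\mathbf u$ and every $\varepsilon\ge0$, Balanced Split reaches $\Gamma\le\varepsilon$ at cost at most $(3K+1)\,C_\varepsilon(\mathbf u)$.*

It suffices to treat $\varepsilon>0$. Indeed, the run up to $\Gamma=0$ is finite and does not depend on $\varepsilon$. For the case of zero regret, take a positive $\varepsilon$ below every positive gap in this run, and use $C_\varepsilon\le C_0$.

We identify a small set of bins, depending on the best certificate, that receives a substantial share of the weight in every round.

### 5.1 Near and Far Bins

Fix an $\varepsilon$-certificate $S^\circ$ and an allocation $\mathbf a^*$ with $MR(\mathbf a^*,S^\circ)\le\varepsilon$. Let $S_i^*=S_i^\circ\cup\{a_i^*\}$, so that $|S_i^*|\le\frac32|S_i^\circ|$. Define $u_i^*(x)=u_i(s)$, where $s$ is the least point of $S_i^*$ with $s\ge x$.

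Then $u_i^*\ge u_i$, the vector $\mathbf u^*$ is consistent with $S^\circ$, and $V(\mathbf a^*,\mathbf u^*)=V(\mathbf a^*,\mathbf u)\le OPT$. Hence

$$V(\mathbf a,\mathbf u^*)\le OPT+\varepsilon\qquad\text{for all }\mathbf a\in A.\tag{3}$$

Call a bin $(l,r]$ of WM $i$, of width $d\ge2$, *near* if some $s\in S_i^*$ satisfies $l-d<s<r$. Otherwise call it *far*. Each point $s$ makes at most two bins of each width near, so WM $i$ has at most $2m|S_i^*|$ near bins.

The *anchor* of a far bin is the least $s\in S_i^*$ with $s\ge r$. Its *deficit* is $D=u_i(s)-u_i(r)\ge0$. Since $0\in S_i^*$, a far bin has $l-d\ge0$. Moreover,

$$u_i^*(x)=u_i(r)+D\qquad\text{for }l-d<x\le r.\tag{4}$$

We call an active WM near or far according to its bin $I_i$, and write $D_i$ for the deficit of a far one.

**Lemma 2** *In every round, at least one of the following holds.*

*(a) For some resource $c$, $\ \sum_{i\text{ near}}\alpha_{ci}d_i>\sum_{i\text{ far}}\alpha_{ci}d_i$.*

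*(b) $\sum_{i\text{ far}}D_i\le\varepsilon$.*

**Proof** Suppose (a) fails. Define $\mathbf b$ by $b_i=r_i$ for near WMs, $b_i=w_i-d_i$ for far WMs, and $b_i=w_i$ for inactive WMs. Near WMs rise by less than $d_i$ and far WMs fall by $d_i$, so $\mathbf b\in A$.

For near and inactive WMs, $u_i^*(b_i)\ge u_i(b_i)=\bar u_i(w_i)$. For far WMs, (4) gives $u_i^*(b_i)=\bar u_i(w_i)+D_i$. Therefore

$$OPT+\varepsilon\ \ge\ V(\mathbf b,\mathbf u^*)\ \ge\ V(\mathbf w,\bar{\mathbf u})+\sum_{i\text{ far}}D_i\ \ge\ OPT+\sum_{i\text{ far}}D_i.\qquad∎$$

### 5.2 Counting Exceptional Bins

In case (a), the width terms of (2) direct credit to near bins. In case (b), the deficits are too small to account for the total $\sum_ig_i$, so much of that total comes from near bins or from far bins where $g_i$ is large compared with $D_i$. We now show that there are few far bins of this kind, although the prices change from round to round. Let $\eta=\varepsilon/(kM)$.

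**Lemma 3** *For each $i$ and $s\in S_i^*$ there is a set $E(i,s)$ of at most $(19k+500)m$ bins, independent of the round, with the following property. Suppose that in some round with $\Gamma>\varepsilon$, WM $i$ is active and far with anchor $s$, and*

$$D_i\le\varepsilon,\qquad g_i>(D_i+\eta)/8.$$

*Then $I_i\in E(i,s)$.*

**Proof** We drop the subscript $i$, and consider only the $m$ widths $2,4,\dots,M$. The set $E$ consists of two kinds of bins.

*Tall bins.* Call $(l,r]$ *tall* if $r\le s$, $\ u(s)-u(r)\le\varepsilon$, and $u(r)-u(l)\ge\varepsilon/(18k)$. If there are $t$ tall bins of one width, the leftmost has $u(s)-u(r)\ge(t-1)\varepsilon/(18k)$. So $t\le18k+1$, and there are at most $19km$ tall bins.

*Steep bins.* For $0\le x\le s$, let

$$\phi(x)=u(s)-u(x)+\eta.$$

This function is nonincreasing, with $\phi(s)=\eta$. Put $\rho=9/8$ and $y_j=\eta\rho^j$. Let $J\ge0$ be the largest index with $y_J\le\varepsilon/(2k)$. Then $\rho^J\le M/2$, and $\rho^6>2$ gives $J\le6m$. For $0\le j\le J$, define

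$$\theta_j=\min\{x:\phi(x)\le y_j\},\qquad q_j=\max\Big(\{1\}\cup\{(\theta_j-\theta_t)\rho^{\,j-t}:\ j<t\le J\}\Big).$$

We have $\theta_0\ge\theta_1\ge\dots\ge\theta_J$. For $j<J$, the definition of $q_j$ gives

$$\theta_j-\theta_{j+1}\le\rho q_j,\qquad q_{j+1}\le\rho q_j.\tag{5}$$

Call a bin of width $d$ *steep* if it contains some $\theta_j$ with $q_j\le36d$.

To count the steep bins, fix $d$ and divide $\{j:q_j\le36d\}$ into maximal runs of consecutive indices. The points $\theta_j$ of a run $j_1,\dots,j_2$ meet at most $2+(\theta_{j_1}-\theta_{j_2})/d$ bins of width $d$. We sum the two terms separately over all runs and all widths.

A run ends either at $J$, or at some $j<J$ with $q_j\le36d<q_{j+1}$. By (5), $q_{j+1}<2q_j$, so each $j<J$ ends a run for at most one width. There are thus at most $J+m$ runs altogether.

The second terms sum to at most

$$\sum_{j<J}(\theta_j-\theta_{j+1})\sum_{d\ge q_j/36}\frac1d\ \le\ \sum_{j<J}\rho q_j\cdot\frac{72}{q_j}\ =\ 81J,$$

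where $d$ ranges over powers of two. The number of steep bins is therefore at most $2(J+m)+81J\le500m$.

*Every bin in the statement is tall or steep.* Let $I=(l,r]$, of width $d$, be such a bin, so that $g>\phi(r)/8$. Suppose it is not tall. Then

$$h:=u(r)-u(l)<\frac{\varepsilon}{18k}<\frac{\Gamma}{2k},$$

so $l$ is an option. Using the options $l$ and $r$ in (1) gives

$$\phi(r)/8<g\le\min\{h,\ \pi d\}.$$

Let $j\ge0$ be least with $y_j\ge\phi(r)$. Since $\phi(r)\ge\eta$, we have $y_j<\rho\phi(r)<9h<\varepsilon/(2k)$, and so $j\le J$. Also $\phi(l)=\phi(r)+h>\rho\phi(r)>y_j$, so $\theta_j\in I$. Finally,

$$\pi d>\phi(r)/8>y_j/9.\tag{6}$$

It remains to prove $q_j\le36d$. Fix $t$ with $j<t\le J$, and put $\Delta=r-\theta_t\ge\theta_j-\theta_t$. It suffices to show $\Delta<36d\rho^{\,t-j}$, which is immediate if $\Delta<4d$.

Otherwise let $e$ be the largest power of two with $2e\le\Delta$. Then $2d\le e\le M/2$ and $\Delta<4e$. The bin $(l',l'+e]$ that contains $I$ was split in an earlier round. Since $r-e\le l'\le l$, its probe $x=l'-e$ satisfies

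$$0\le\theta_t\le r-2e\le x\le l-e.$$

So $x$ has been sampled. Its loss is $L(x)=\phi(x)-\phi(r)<y_t\le\varepsilon/(2k)<\Gamma/(2k)$, so it is an option. By (1),

$$0<g\le L(x)-\pi(w-x)<y_t-\pi e.$$

Together with (6), this gives $e<y_t/\pi<9d\rho^{\,t-j}$. Hence $\Delta<4e<36d\rho^{\,t-j}$, and $I$ is steep. ∎

### 5.3 The Total Cost

Call a bin of WM $i$ *exceptional* if it belongs to $E(i,s)$ for some $s\in S_i^*$. Define

$$\beta(I)=4k\cdot\mathbf 1[I\text{ is near}]+4\cdot\mathbf 1[I\text{ is exceptional}].$$

The counts above show that $\beta$ sums to at most $K|S_i^*|$ over the bins of WM $i$.

**Lemma 4** *In every round with $\Gamma>\varepsilon$, $\ \sum_{i\text{ active}}\beta(I_i)p_i\ge1$.*

**Proof** In case (a) of Lemma 2, the term of (2) for resource $c$ gives the near WMs total weight more than $1/(4k)$, which suffices.

In case (b), every far WM has $D_i\le\varepsilon$. By Lemma 3, those whose bins are not exceptional have $g_i^+\le(D_i+\eta)/8$. At most $kM$ WMs are active, so these values sum to at most

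$$\frac{\varepsilon+kM\eta}8=\frac\varepsilon4<\frac\Gamma4\le\frac12\sum_jg_j^+,$$

where the last step is Lemma 1. The remaining active WMs therefore have total weight at least $1/4$ from the last term of (2). Each of them has $\beta(I_i)\ge4$. ∎

**Proof of Theorem 1** Consider the rounds before the gap first falls to $\varepsilon$ or below. Let $\mathrm{cr}(I)$ be the total credit that bin $I$ receives in them.

If a round raises credits for time $\tau$, it issues at most $\tau$ credit. By Lemma 4, it increases $\sum_I\beta(I)\,\mathrm{cr}(I)$ by at least $\tau$. Consequently

$$\sum_I\mathrm{cr}(I)\le\sum_I\beta(I)\,\mathrm{cr}(I).\tag{7}$$

Let $N_i$ be the number of splits for WM $i$. Each of its bins has credit at most $\kappa_i$, with equality if the bin was split. So (7) gives

$$\sum_i\kappa_iN_i\le K\sum_i\kappa_i|S_i^*|\le\tfrac32K\,\kappa(S^\circ).$$

The strategy pays at most $\sum_i\kappa_i(2+2N_i)\le(3K+1)\,\kappa(S^\circ)$. Take $S^\circ$ to be a cheapest certificate. ∎

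### 5.4 Queries per WM

The experiments in [4] count queries per WM. We can control this quantity by making a WM more expensive as it is used. Let $n\ge2$ and $\nu=\lceil\log n\rceil$. In Balanced Split, replace $\kappa_i$ by $x_i^{\nu-1}$, where $x_i$ is one more than the number of splits made so far for WM $i$.

**Theorem 2** *In the model of Section 2, for every $\varepsilon\ge0$ and every $\varepsilon$-certificate $S^\circ$, this variant reaches $\Gamma\le\varepsilon$ after at most $8\nu K\max_j|S_j^\circ|$ queries to each WM.*

**Proof** As before, we may assume $\varepsilon>0$. Lemma 4 and inequality (7) do not depend on the credit needed for a split. Let $x_i$ now denote the final value.

Each bin of WM $i$ has credit at most $x_i^{\nu-1}$. Its split bins together have credit $\sum_{t=1}^{x_i-1}t^{\nu-1}\ge x_i^\nu/\nu-x_i^{\nu-1}$. By (7) and Hölder's inequality,

$$\frac1\nu\sum_ix_i^\nu\ \le\ \sum_i(K|S_i^*|+1)\,x_i^{\nu-1}\ \le\ 2K\Big(\sum_i|S_i^\circ|^\nu\Big)^{1/\nu}\|x\|_\nu^{\nu-1}.$$

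Since $n^{1/\nu}\le2$, we get $\max_ix_i\le\|x\|_\nu\le4\nu K\max_j|S_j^\circ|$. WM $i$ answers at most $2x_i$ queries. ∎

### 5.5 Arbitrary Constraints

Now let $A$ be any known nonempty subset of $\{0,\dots,M\}^n$. It may encode placement rules or other combinatorial restrictions. The exchange in Lemma 2 is no longer available, but we can use the heights of bins in place of their widths.

Let $\mathbf w$ maximize $V(\cdot,\bar{\mathbf u})$ over $A$. We no longer move $w_i$ within its bin. Call WM $i$ active if $l_i<w_i<r_i$ for its current bin. Put $h_i=u_i(r_i)-u_i(l_i)$ and $H=\sum_{i\text{ active}}h_i$.

Every consistent $\mathbf u'$ has $V(\mathbf w,\mathbf u')\ge V(\mathbf w,\bar{\mathbf u})-H$, so $MR(\mathbf w,S)\le H$. If $H\le\varepsilon$, return $\mathbf w$. Otherwise raise credits at rates $p_i=h_i/H$, and split a bin as in Section 4.3.

**Theorem 3** *For every nonempty $A\subseteq\{0,\dots,M\}^n$, every nondecreasing $\mathbf u$ and every $\varepsilon>0$, this strategy stops at cost*

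$$O\big(\log M\cdot\log(2+nR/\varepsilon)\big)\,C_\varepsilon(\mathbf u),\qquad\text{where }R=\max_i\big(u_i(M)-u_i(0)\big).$$

**Proof** Statements (3) and (4) hold for any $A$. Consider a round with $H>\varepsilon$. Far WMs have $u_i^*(w_i)=\bar u_i(w_i)+D_i$. Near WMs have $u_i^*(w_i)\ge\bar u_i(w_i)-h_i$, and inactive WMs have $u_i^*(w_i)\ge\bar u_i(w_i)$. Applying (3) to $\mathbf w$ gives $\sum_{i\text{ far}}D_i\le\varepsilon+H\le2H$.

Set $\eta=\varepsilon/n$. The far WMs with $h_i\le(D_i+\eta)/6$ have total height at most $(2H+\varepsilon)/6\le H/2$. So at least half the weight goes to near bins, or to far bins $(l,r]$ with $\phi(l)>\frac76\phi(r)$. Here $\phi(x)=u_i(s)-u_i(x)+\eta$, and $s$ is the anchor.

For a far bin of this kind, some $y=\eta(7/6)^j$ with integer $j\ge0$ satisfies $\phi(r)\le y<\phi(l)\le R+\eta$. The bin then contains the least $x$ with $\phi(x)\le y$. For each anchor there are at most $1+\log_{7/6}(1+nR/\varepsilon)$ such points, and each lies in $m$ bins of width at least 2.

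Let $\beta=2$ on these bins and on the near bins, and $\beta=0$ elsewhere. Then $\sum_i\beta(I_i)p_i\ge1$ in every round with $H>\varepsilon$, and the proof of Theorem 1 applies. ∎

## 6 Lower Bounds

Both factors in the ratio $k\log M$ are necessary, and they do multiply.

**Theorem 4** *Let $k\ge1$, $M\ge256k^2$ and $0\le\varepsilon<1/2$. There is a system with $k$ resources, $n=2k+1$ WMs and unit query costs, and a distribution over nondecreasing utility vectors, such that:*

*(a) every vector in its support has $C_0(\mathbf u)\le11k$;*

*(b) every randomized strategy that always returns an allocation of max regret at most $\varepsilon$ makes at least $k^2\log M/96$ queries in expectation.*

**Proof** There is a *hub*, WM 0, and there are $k$ pairs of WMs $(i,i')$. Resource $i$ imposes the constraint $a_0+a_i+a_{i'}\le M$.

Let $W=\lfloor M/(2k)\rfloor$ and $N=W-2$. Then $N\ge8\sqrt M-3\ge\sqrt M\ge16$. For $j=1,\dots,k$, let *block $j$* be the levels $(j-1)W+1,\dots,jW$, and put

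$$b_j=(2j-1)W,\qquad v_j=(4k+1)^{k-j}.$$

Independently for all $i$ and $j$, draw $x_{ij}$ uniformly from the $N$ levels $(j-1)W+2,\dots,jW-1$. Independently for each $j$, draw a *special pair* $\sigma_j$ uniformly from $\{1,\dots,k\}$. Set $x'_{ij}=b_j-x_{ij}+\mathbf 1[i=\sigma_j]$. The levels $x_{ij}-1$, $x_{ij}$ and $x'_{ij}$ all lie in block $j$. The utilities are

$$u_i(x)=\sum_jv_j\mathbf 1[x\ge x_{ij}],\qquad u_{i'}(x)=\sum_jv_j\mathbf 1[x\ge x'_{ij}],\qquad u_0(x)=\max_jv_j\mathbf 1[x\ge M-b_j].$$

Giving 0 to the hub and $kW$ to every other WM is feasible, and has value $P=2k\sum_jv_j$.

*A short certificate.* Sample the endpoints, and the level $kW$ for every paired WM. For each $j$, also sample the hub at $M-b_j-1$, and the two WMs of pair $\sigma_j$ at $x_{\sigma_jj}-1$ and $x'_{\sigma_jj}-1$ respectively. This is at most $9k+2\le11k$ points.

Every consistent hub utility is at most $u_0$. If $u_0(a_0)=v_j$, then pair $\sigma_j$ shares at most $b_j$ units, which is less than $x_{\sigma_jj}+x'_{\sigma_jj}$. One of its WMs is therefore below its $j$th threshold, and the sample shows that this WM loses at least $v_j$ from its maximum. So no allocation has value above $P$ under any consistent vector. This proves (a), and shows that $OPT=P$.

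*Points that must be found.* Extend the given strategy so that it finally queries the levels of its returned allocation $\mathbf a$. This multiplies its number of queries by at most $3/2$. We claim that, for every $j$, the extended strategy queries WM $\sigma_j$ at $x_{\sigma_jj}-1$.

Otherwise, lower that threshold by one. The resulting vector $\mathbf u'$ is consistent with the extended sample, so $V(\mathbf a,\mathbf u')\le P$. Under $\mathbf u'$ it is feasible to give the hub $M-b_j$ and every paired WM its $j$th threshold. This allocation has value

$$P+v_j-2k\sum_{t>j}v_t\ \ge\ P+v_j/2\ \ge\ P+1/2,$$

which contradicts the regret bound.

*The cost of finding them.* Fix $j$, the strategy's random choices, and the variables of all other blocks. A *$j$-query* is a query to a paired WM at a level in block $j$. It has two possible answers, and the answers to all other queries are fixed. Say that a query *hits* pair $i$ if it asks WM $i$ at $x_{ij}-1$, or WM $i'$ at $b_j-x_{ij}$.

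Consider the *reference run*, in which the term $\mathbf 1[i=\sigma_j]$ is omitted from block $j$. This run is independent of $\sigma_j$. It makes the same queries as the real run up to and including the first hit on $\sigma_j$. By the claim, the real run contains such a hit.

Let $T=\lfloor k\log N/8\rfloor$. The first $T$ $j$-queries of the reference run have at most $2^T$ possible answer sequences. For each sequence, there are at most $2^T$ ways to specify which of these queries are hits. A hit on pair $i$ determines $x_{ij}$. By a union bound, the probability that these queries hit at least $k/2$ pairs is at most

$$4^TN^{-k/2}\le N^{-k/4}\le1/2.$$

With probability at least $1/4$, therefore, they miss $\sigma_j$, and the real run makes more than $T$ $j$-queries. The expected number of $j$-queries is thus at least $k\log N/32$. Summing over $j$ and dividing by $3/2$ gives $k^2\log N/48\ge k^2\log M/96$. ∎

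Together, Theorems 1 and 4 show that for $M\ge256k^2$ the optimal competitive ratio is $\Theta(k\log M)$, for both deterministic and randomized strategies.

The same instances show that Theorem 3 is nearly tight. With $\varepsilon=1/4$ they have $\Lambda:=\log(2+nR/\varepsilon)=\Theta(k\log2k)$. The lower bound is then $\Omega(\log M\cdot\Lambda/\log\Lambda)$, against the upper bound $O(\log M\cdot\Lambda)$.

Two simple examples explain our modeling assumptions.

*Continuous levels.* Let two WMs share one divisible unit, with $u_1(x)=\mathbf 1[x\ge t]$ and $u_2(x)=\mathbf 1[x\ge1-t]$, where $t$ is uniform in $(0,1)$. Six points certify regret zero. But regret below 1 requires naming $t$ exactly, which finitely many binary answers achieve with probability zero. So a grid, or some other regularity assumption, is needed.²

*Utilities of bundles.* Suppose two WMs share two resources of $M$ units each, and utilities are arbitrary nondecreasing functions of the bundle $(x,y)$. We use an antichain construction in the style of Nisan and Segal [13]. Let $u_2(x,y)=\mathbf 1[x+y\ge M]$. Let $u_1(x,y)=1$ if $x+y>M$ or $(x,y)=(t,M-t)$, and $0$ otherwise, where $t$ is uniform in $\{0,\dots,M\}$.

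Again six points certify regret zero, and regret below 1 requires finding $t$. Each query tests at most one candidate, so any strategy needs $\Omega(M)$ queries in expectation. No ratio polylogarithmic in $M$ is possible for general monotone utilities of bundles.

² In this example minimax regret almost surely stays equal to the largest utility range. The bound of half that range in [4, Proposition 2] therefore does not hold as stated for arbitrary monotone utilities. We do not use it.

## 7 Concluding Remarks

For monotone utilities of one discrete level, a provisioner that starts with no knowledge of the WMs can come within a factor $O(k\log M)$ of one that knows everything and needs only to prove its answer. The factor does not depend on the number of WMs, their query costs, the scale of their utilities, or the regret required. This gives a formal justification for directing queries at the witness, provided that effort is divided among the WMs by bin width and by priced loss.

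Our constants are not optimized. They are too large to predict behavior on grids of the size used in [4], and we have not tested the strategy empirically. We do not know whether the factor $\log n$ in Theorem 2 is necessary. It would also be useful to identify restrictions on utilities of bundles, weaker than fixed proportions, under which a logarithmic ratio remains possible.
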